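# Best constants for ε-subdifferentials of perturbed distance functions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Li and Yao estimated the Fréchet type $\varepsilon$-subdifferentials of a perturbed distance function at the price of multiplying $\varepsilon$ by $1+4/(1-L)$. Their estimate applies at a point that solves its own well-posed perturbed problem, when the perturbation has center Lipschitz constant at most $L<1$ there. We determine the best factor in every real Banach space of dimension at least two. For $L=0$ it is Joly's rectangular constant. For each fixed $L$ it lies between $\sqrt{2/(1-L)}$ and $(3+L)/(1-L)$. The lower value occurs exactly in Hilbert spaces, and the upper value exactly in spaces that are not uniformly nonsquare. The growth as $L\to1$ is governed by the modulus of smoothness. At points that do not solve their own problem, the best factor in the corresponding estimate by sublevel sets is the rectangular constant, up to an error $O(\varepsilon)$.

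## 1. Introduction

Let $S$ be a nonempty closed set in a real Banach space $X$ with $\dim X\ge2$, and let $J:S\to\mathbb R$ be lower semicontinuous (lsc). To each $x\in X$ there corresponds the problem

$$\min_{w\in S}\{\|x-w\|+J(w)\},\tag{1.1}$$

which goes back to Baranger [2]. Its optimal value $d_S^J(x)$ is the *perturbed distance function*. For $J\equiv0$ it is the usual distance function $d_S$. We write $S_0:=\{x\in S\mid d_S^J(x)=J(x)\}$.

Wang, Li and Xu [17] computed Fréchet and proximal subdifferentials of $d_S^J$ at points of $S_0$. Limiting subdifferentials in a general Banach space require control of the $\varepsilon$-subdifferentials as well. Meng, Li and Yao [12, Theorem 3.1] obtained this control in the form

$$\hat\partial_\varepsilon d_S^J(\bar x)\subset\hat\partial_\varepsilon(J+\delta_S)(\bar x)\cap B^*_{1+\varepsilon}\subset\hat\partial_{\alpha\varepsilon}d_S^J(\bar x),\tag{1.2}$$

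with $\alpha=1+4/(1-L)$. Here $\bar x\in S_0$, problem (1.1) is well-posed at $\bar x$, and the center Lipschitz constant of $J$ at $\bar x$ is at most $L<1$.

For $J\equiv0$, estimates of this kind with the factor $4$ appear in [13, Section 1.3.3], at points both in and out of $S$. Nam [14] extended (1.2) to infimal convolutions with coercive kernels; see also [15]. When the kernel is the norm, his factor is $1+2(1+\|x^*\|)/(1-L)$, which agrees with that of [12] for subgradients $x^*$ of norm one. Further subdifferential formulas for such convolutions are given in [8].

In these estimates the factor does not depend on the space. We ask for the best factor $\alpha_X(L)$ in a given space $X$, and for what it reveals about $X$. We know of no earlier treatment of this question, even for $J\equiv0$.

Theorem 3.1 gives the answer:

$$\alpha_X(L)=\sup\left\{\frac{\|x\|+\|y\|}{\|x-y\|}\ \middle|\ x\ne0,\ \langle v^*,y\rangle\le L\|y\|\text{ for some norming functional }v^*\text{ of }x\right\}.$$

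In particular, $\alpha_X(0)$ is the rectangular constant $\mu(X)$, which Joly [9] introduced to characterize inner product spaces. In Section 4 we prove that

$$\sqrt{\frac2{1-L}}\le\alpha_X(L)\le\frac{3+L}{1-L}.\tag{1.3}$$

Equality on the left for a single $L$ characterizes Hilbert spaces. Equality on the right for a single $L$ characterizes the failure of uniform nonsquareness. We also determine $\alpha_X(L)$ to within an additive error $1$ from a modulus of smoothness. It follows that $\alpha_X(L)=o((1-L)^{-1})$ as $L\to1$ exactly when $X$ is uniformly smooth. Section 5 treats points out of $S_0$, with no Lipschitz or well-posedness assumption.

For the geometric constant $\mu(X)$ itself, the bounds $\sqrt2\le\mu(X)\le3$ and their equality cases are known. Joly [9] settled the lower equality case in dimension at least three, and del Río and Benítez [5] settled it in the plane. For the upper case see [3] and its references. Our proof for general $L$ starts from Nordlander's area argument [16]. Ivanov and Martini [7, Theorem 1] used that argument to prove an inequality which, combined with Theorem 3.1, also yields the left bound in (1.3), though not its equality case. Rigidity at every single parameter value is not automatic: it fails for the modulus of convexity in the plane [1].

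## 2. Preliminaries

We denote by $B(x,r)$ the closed ball in $X$ with center $x$ and radius $r$, and by $B_r^*$ the closed ball of radius $r$ about the origin of $X^*$. The set of norming functionals of $x\neq0$ is

$$D(x):=\{v^*\in B_1^*\mid\langle v^*,x\rangle=\|x\|\}.$$

It is the subdifferential of the norm at $x$. The function $J+\delta_S$ equals $J$ on $S$ and $+\infty$ elsewhere. We assume throughout that $d_S^J$ is finite, in which case it is nonexpansive.

**Definition 2.1.** Let $\varepsilon\ge0$ and let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$. The Fréchet type $\varepsilon$-subdifferential of $f$ at $\bar x$ is

$$\hat\partial_\varepsilon f(\bar x):=\left\{x^*\in X^*\ \middle|\ \liminf_{x\to\bar x}\frac{f(x)-f(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge-\varepsilon\right\}.$$

The set of $\varepsilon$-normals to $\Omega$ at $\bar x\in\Omega$ is $\hat N_\varepsilon(\bar x;\Omega):=\hat\partial_\varepsilon\delta_\Omega(\bar x)$.

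**Definition 2.2.** Let $L\in[0,1)$. A triple $(S,J,\bar x)$ with $\bar x\in S_0$ is *$L$-admissible* if

(a) problem (1.1) is well-posed at $\bar x$, that is, all its minimizing sequences for $x=\bar x$ converge to $\bar x$;

(b) the center Lipschitz constant of $J$ at $\bar x$ is at most $L$, that is, for each $\eta>0$ one has $|J(w)-J(\bar x)|\le(L+\eta)\|w-\bar x\|$ for all $w\in S$ near $\bar x$.

We define $\alpha_X(L)$ as the infimum of all $\alpha\geq0$ for which (1.2) holds for every $L$-admissible triple and every $\varepsilon\ge0$.

**Definition 2.3.** Let $L\in[0,1)$. We call $(x,y)\in X\times X$ an *$L$-pair* if $x\ne0$ and

$$\langle v^*,y\rangle\le L\|y\|\quad\text{for some }v^*\in D(x).\tag{2.1}$$

The pair is *strict* if the inequality is strict for some $v^*\in D(x)$. Every $L$-pair has $x\ne y$, and we set

$$\mu_X(L):=\sup\left\{\frac{\|x\|+\|y\|}{\|x-y\|}\ \middle|\ (x,y)\text{ is an }L\text{-pair}\right\}.$$

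Taking $y=0$ shows that $\mu_X(L)\ge1$. Joly's constant $\mu(X)$ is the supremum of the same quotient over Birkhoff–James orthogonal pairs, that is, pairs with $\langle v^*,y\rangle=0$ for some $v^*\in D(x)$. Condition (2.1) is a one-sided form of approximate Birkhoff–James orthogonality [4]. James type constants for approximate orthogonality are studied in [6].

**Lemma 2.1.** *Let $L\in[0,1)$. Then:*

(i) $\mu_X(L)\le(3+L)/(1-L)$.

(ii) *The supremum defining $\mu_X(L)$ may be taken over strict $L$-pairs.*

(iii) $\mu_X(0)=\mu(X)$.

(iv) *The function $\mu_X$ is nondecreasing and $L\mapsto(1-L)(\mu_X(L)+1)$ is nonincreasing. Hence $\mu_X$ is continuous.*

**Proof.** (i) For an $L$-pair we have

$$\|x\|-L\|y\|\le\langle v^*,x-y\rangle\le\|x-y\|,\qquad\|y\|-\|x\|\le\|x-y\|.\tag{2.2}$$

Adding these with weights $2$ and $1+L$ proves (i).

For the other assertions, take $x\ne0$, $y\in X$ and $v^*\in D(x)$. Put $v:=x/\|x\|$ and, for $t\ge-\|x\|$,

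$$x_t:=x+tv,\quad y_t:=y+tv,\quad g(t):=\langle v^*,y_t\rangle-L\|y_t\|,\quad\sigma(t):=\|x_t\|+\|y_t\|.$$

Then $x_t-y_t=x-y$, and $v^*\in D(x_t)$ whenever $x_t\ne0$. The function $\sigma$ is nondecreasing and $2$-Lipschitz. The function $g$ is continuous, and $g(t)-g(t')\ge(1-L)(t-t')$ for $t\ge t'$.

(ii) If $g(0)\le0$, then $(x_t,y_t)$ is a strict $L$-pair for $-\|x\|<t<0$. Let $t\uparrow0$.

(iii) If $L=0$ and $g(0)\le0$, then $g(t)=0$ for some $t\ge0$, and $\sigma(t)\ge\sigma(0)$. Thus $\mu_X(0)\le\mu(X)$. The reverse inequality is clear.

(iv) Monotonicity of $\mu_X$ follows from the definition. Let $L\le L'<1$, and let $(x,y)$ be an $L'$-pair with functional $v^*$. Then $g(0)\le(L'-L)\|y\|$. Set

$$k:=\frac{L'-L}{1-L},\qquad t:=-\min\{k\|y\|,\|x\|\}.$$

Either $x_t=0$ or $g(t)\le0$, and in both cases $\sigma(t)\le\mu_X(L)\|x-y\|$. Since $2\|y\|\le\sigma(0)+\|x-y\|$, we get

$$\sigma(0)\le\sigma(t)+2k\|y\|\le(\mu_X(L)+k)\|x-y\|+k\sigma(0).$$

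Therefore $\mu_X(L')+1\le(\mu_X(L)+1)/(1-k)$. As $1-k=(1-L')/(1-L)$, this proves (iv). □

## 3. The best constant at points in set $S_0$

We first treat a linear perturbation on a ray. The next lemma bounds the loss in this case, and the one after it shows that the bound is optimal.

**Lemma 3.1.** *Let $L\in[0,1)$, $a\le L$, $\varepsilon\ge0$ and $\|u\|=1$. If $x^*\in B^*_{1+\varepsilon}$ and $\langle x^*,u\rangle\ge a-\varepsilon$, then*

$$\langle x^*,z\rangle\le\|z+tu\|-at+\mu_X(L)\varepsilon\|z\|\quad\text{for all }z\in X,\ t\ge0.$$

**Proof.** Since $a<1$, the convex function $\phi(t):=\|z+tu\|-at$ attains its minimum over $[0,\infty)$ at some $t_0$. Put $x:=z+t_0u$ and $y:=t_0u$, so that $x-y=z$. We claim that

$$\|x\|+\|y\|\le\mu_X(L)\|z\|.\tag{3.1}$$

This is clear if $x=0$ or $y=0$. Otherwise $t_0>0$, so $0\in\partial\phi(t_0)$. Hence some $v^*\in D(x)$ satisfies $\langle v^*,u\rangle=a\le L$. Thus $(x,y)$ is an $L$-pair, and (3.1) follows. Now

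$$\langle x^*,z\rangle=\langle x^*,x\rangle-t_0\langle x^*,u\rangle\le(1+\varepsilon)\|x\|-(a-\varepsilon)t_0=\phi(t_0)+\varepsilon(\|x\|+\|y\|).$$

Together with (3.1) and $\phi(t_0)\le\phi(t)$, this gives the result. □

**Lemma 3.2.** *Let $(x,y)$ be a strict $L$-pair. Put $u:=y/\|y\|$ and*

$$S:=\{-tu\mid t\ge0\},\qquad J(-tu):=-Lt.$$

*Then $(S,J,0)$ is $L$-admissible. For every sufficiently small $\varepsilon>0$, the second inclusion of (1.2) at $\bar x=0$ forces $\alpha\ge(\|x\|+\|y\|)/\|x-y\|$.*

**Proof.** Strictness ensures $y\ne0$. Admissibility holds because $J(w)=-L\|w\|$ on $S$. For $\varepsilon\ge0$ define

$$p_\varepsilon(z):=\min_{t\ge0}\{(1+\varepsilon)\|z+tu\|-(L-\varepsilon)t\}.\tag{3.2}$$

This function is finite and sublinear, and $p_0=d_S^J$.

Fix $z:=x-y$. By the Hahn–Banach theorem there is a linear functional $x^*\le p_\varepsilon$ with $\langle x^*,z\rangle=p_\varepsilon(z)$. We have $p_\varepsilon\le(1+\varepsilon)\|\cdot\|$ on $X$ and $p_\varepsilon\le J+\varepsilon\|\cdot\|$ on $S$. Consequently,

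$$x^*\in\hat\partial_\varepsilon(J+\delta_S)(0)\cap B^*_{1+\varepsilon}.$$

Choose $v^*\in D(x)$ with $\langle v^*,u\rangle<L$. At $t=\|y\|$, the convex function minimized in (3.2) has the subgradient $(1+\varepsilon)\langle v^*,u\rangle-L+\varepsilon$, which is negative for small $\varepsilon$. For such $\varepsilon$, any minimizer $t_\varepsilon$ satisfies $t_\varepsilon\ge\|y\|$. Since $t\mapsto\|z+tu\|+t$ is nondecreasing,

$$\langle x^*,z\rangle=\big(\|z+t_\varepsilon u\|-Lt_\varepsilon\big)+\varepsilon\big(\|z+t_\varepsilon u\|+t_\varepsilon\big)\ge d_S^J(z)+\varepsilon(\|x\|+\|y\|).$$

If $x^*\in\hat\partial_{\alpha\varepsilon}d_S^J(0)$, positive homogeneity of $d_S^J$ gives $\langle x^*,z\rangle\le d_S^J(z)+\alpha\varepsilon\|z\|$. Comparing the two inequalities finishes the proof. □

The main theorem of this section says that no admissible problem is worse than these convex ones.

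**Theorem 3.1.** *Let $L\in[0,1)$. Then (1.2) holds with $\alpha=\mu_X(L)$ for every $L$-admissible triple and every $\varepsilon\ge0$. No smaller constant has this property, even among rays $S$ with linear $J$. Thus*

$$\alpha_X(L)=\mu_X(L).$$

**Proof.** Optimality follows from Lemmas 3.2 and 2.1(ii). The first inclusion of (1.2) is [12, Theorem 3.1(i)].

To prove the second, normalize so that $\bar x=0$ and $J(0)=d_S^J(0)=0$. Let $x^*\in\hat\partial_\varepsilon(J+\delta_S)(0)\cap B^*_{1+\varepsilon}$ and $\eta\in(0,1-L)$. Choose $\delta>0$ such that

$$J(w)\ge-(L+\eta)\|w\|,\qquad\langle x^*,w\rangle\le J(w)+(\varepsilon+\eta)\|w\|\tag{3.3}$$

for all $w\in S\cap B(0,\delta)$. By well-posedness there is $r>0$ such that every $w\in S$ with $\|w\|+J(w)\le2r$ lies in $B(0,\delta)$.

Fix $z\in B(0,r)$ and set

$$W:=\{w\in S\mid\|z-w\|+J(w)\le\|z\|\}.$$

Since $0\in W$, the infimum defining $d_S^J(z)$ may be taken over $W$. Each $w\in W$ satisfies $\|w\|+J(w)\le2\|z\|$. Hence (3.3) applies to $w$ and yields

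$$\|w\|\le\frac{2\|z\|}{1-L-\eta}.\tag{3.4}$$

For $w\in W\setminus\{0\}$, put $t:=\|w\|$, $u:=-w/t$ and $a:=-J(w)/t-\eta$. By (3.3), $a\le L$ and $\langle x^*,u\rangle\ge a-\varepsilon$. Lemma 3.1 therefore gives

$$\langle x^*,z\rangle\le\|z-w\|+J(w)+\eta\|w\|+\mu_X(L)\varepsilon\|z\|.$$

This also holds for $w=0$, because $\|x^*\|\le1+\varepsilon$ and $\mu_X(L)\ge1$. Using (3.4) and taking the infimum over $W$, we obtain

$$\langle x^*,z\rangle\le d_S^J(z)+\left(\mu_X(L)\varepsilon+\frac{2\eta}{1-L-\eta}\right)\|z\|\quad\text{for all }z\in B(0,r).$$

Since $\eta$ can be arbitrarily small, $x^*\in\hat\partial_{\mu_X(L)\varepsilon}d_S^J(0)$. □

For $L=0$ the examples of Lemma 3.2 have $J\equiv0$. This gives the following result for ordinary distance functions.

**Corollary 3.1.** *The rectangular constant $\mu(X)$ is the least $\alpha$ such that*

$$\hat N_\varepsilon(\bar x;S)\cap B^*_{1+\varepsilon}\subset\hat\partial_{\alpha\varepsilon}d_S(\bar x)$$

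*for all closed $S\subset X$, all $\bar x\in S$ and all $\varepsilon\ge0$.*

## 4. The best constant and the geometry of the space

We begin with the smallest possible value of $\alpha_X(L)$. We use the monotonicity lemma for normed planes [11, Proposition 31] in the following form: if an arc of the unit circle is contained in a second arc that is at most a half-circle, then its chord is no longer than the chord of the second arc.

**Proposition 4.1.** *Let $Y$ be a two-dimensional normed space. If $\mu_Y(L)\le\sqrt{2/(1-L)}$ for some $L\in[0,1)$, then the unit circle of $Y$ is an ellipse.*

**Proof.** Put $r:=\sqrt{2(1-L)}<2$. The hypothesis reads $\mu_Y(L)\le2/r$. Hence every $L$-pair $(v,u)$ of unit vectors satisfies

$$\|av-bu\|\ge\frac r2(a+b)\quad\text{for all }a,b>0.\tag{4.1}$$

*Step 1: parametrization.* Identify $Y$ with $\mathbb R^2$, write $[\cdot,\cdot]$ for the determinant, and let $T$ be the area of the unit ball. Parametrize the unit circle counterclockwise by twice the area swept out from the origin. The resulting map $\gamma$, defined on $\mathbb R$, is a locally bi-Lipschitz covering of the circle, and $\gamma(s+T)=-\gamma(s)$.

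By convexity, $\gamma$ has one-sided derivatives everywhere, and $[\gamma,\gamma'_\pm]=1$. Where these derivatives agree, the norm is differentiable at $\gamma(s)$, with derivative $[\cdot,\gamma'(s)]$.

It follows that if a real function $\varphi$ and the curve $w=\gamma\circ\varphi$ are both differentiable at some point, then one of two cases occurs there:

- $\varphi'=0$ and $w'=0$;
- $\varphi'\ne0$, the set $D(w)$ consists of one functional $w^*$, and $[z,w']=\varphi'\langle w^*,z\rangle$ for all $z\in Y$.

In both cases $[w,w']=\varphi'$.

*Step 2: a moving chord of length $r$.* For $m\in\mathbb R$, let $c(m)$ be the least $c\in(0,T/2)$ such that

$$\|\gamma(m+c)-\gamma(m-c)\|=r.$$

It exists because this length is $0$ at $c=0$ and $2$ at $c=T/2$. The function $c$ is $T$-periodic. Moreover, $c(m_1)\le c(m)+|m_1-m|$ for all $m,m_1$. This is trivial if the right side is at least $T/2$, and otherwise it follows from the monotonicity lemma. So $c$ is $1$-Lipschitz, and

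$$s(m):=m-c(m),\qquad t(m):=m+c(m)$$

are nondecreasing Lipschitz functions.

Set $v:=\gamma\circ s$, $u:=\gamma\circ t$ and $e:=(u-v)/r$. The curve $e$ lies on the unit circle, so $e=\gamma\circ\theta$ for a locally Lipschitz function $\theta$. We work at points $m$ where all these functions are differentiable, which excludes only a null set. There $s'+t'=2$, $[v,v']=s'$ and $[u,u']=t'$. We claim that

$$Ls'\le[u,v']\le s',\qquad Lt'\le[v,u']\le t'.\tag{4.2}$$

The first chain is trivial if $s'=0$. If $s'>0$, then $D(v)=\{v^*\}$ and $[u,v']=s'\langle v^*,u\rangle\le s'$. Take $0<c_n<c(m)$ with $c_n\to c(m)$, and put $v_n:=\gamma(m-c_n)$ and $u_n:=\gamma(m+c_n)$. Then $\|u_n-v_n\|<r$, so by (4.1) the pair $(v_n,u_n)$ is not an $L$-pair. Thus $\langle v_n^*,u_n\rangle>L$ for any choice of $v_n^*\in D(v_n)$. Every cluster point of $\{v_n^*\}$ belongs to $D(v)$, whence $\langle v^*,u\rangle\ge L$. The second chain follows by exchanging the roles of $u$ and $v$.

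By (4.2),

$$r^2\theta'=[u-v,u'-v']=2-[u,v']-[v,u']\in[0,r^2].$$

Hence $0\le\theta'\le1$ almost everywhere. On the other hand, $e(m+T)=-e(m)$, so $\theta(m+T)-\theta(m)$ is an odd multiple of $T$. It must therefore equal $T$. We conclude that, almost everywhere,

$$\theta'=1,\qquad[u,v']=Ls',\qquad[v,u']=Lt'.\tag{4.3}$$

*Step 3: the two endpoints move at the same speed.* Consider a point where (4.3) holds. At least one of $s',t'$ is positive, so at least one of $(v,u)$, $(u,v)$ is an $L$-pair. Applying (4.1) with the coefficients $1-\lambda$ and $1+\lambda$ gives

$$\|re+\lambda(u+v)\|\ge r=\|re\|\quad\text{for }|\lambda|<1.$$

Since $\theta'=1$, the norm is differentiable at $e$, with derivative $[\cdot,e']$. Therefore

$$0=[u+v,u'-v']=t'-Ls'+Lt'-s'=(1+L)(t'-s').$$

Thus $s'=t'=1$ almost everywhere, and $c$ is constant.

*Step 4: the equation of the circle.* We now have $[v,v']=[u,u']=1$ and $[u,v']=[v,u']=L$ almost everywhere. In particular $[v,u]'=-L+L=0$. So $\Delta:=[v,u]$ is constant, and it is positive because $0<t-s<T$. Solving the four relations for $v'$ and $u'$ yields

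$$v'=\frac{u-Lv}{\Delta},\qquad u'=\frac{Lu-v}{\Delta}.$$

The curves are Lipschitz and the right sides are continuous, so these equations hold everywhere. They imply

$$v''=-\omega^2v,\qquad\omega:=\frac{\sqrt{1-L^2}}{\Delta}>0.$$

Hence $v(m)=p\cos\omega m+q\sin\omega m$ for some $p,q\in Y$. Since $v(m)=\gamma(m-c)$ runs through the whole unit circle, that circle is an ellipse. □

**Theorem 4.1.** *For each $L\in[0,1)$ we have $\alpha_X(L)\ge\sqrt{2/(1-L)}$, with equality if and only if $X$ is a Hilbert space.*

**Proof.** In a Hilbert space every $L$-pair satisfies

$$\|x-y\|^2\ge\|x\|^2+\|y\|^2-2L\|x\|\|y\|\ge\frac{1-L}2(\|x\|+\|y\|)^2.$$

Equality holds for unit vectors with inner product $L$. By Theorem 3.1, $\alpha_X(L)=\sqrt{2/(1-L)}$.

Conversely, suppose that $\alpha_X(L)\le\sqrt{2/(1-L)}$. By the Hahn–Banach theorem, $\mu_Y(L)\le\mu_X(L)$ for each two-dimensional subspace $Y$. Proposition 4.1 shows that every such $Y$ is Euclidean. Hence the parallelogram law holds in $X$, and $X$ is a Hilbert space. This proves both assertions. □

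We turn to the behavior as $L\to1$. The modulus of smoothness is

$$\rho_X(\tau):=\sup\left\{\frac{\|v+h\|+\|v-h\|}2-1\ \middle|\ \|v\|=1,\ \|h\|\le\tau\right\}.$$

It is convex and satisfies $\sqrt{1+\tau^2}-1\le\rho_X(\tau)\le\tau$. The space is uniformly smooth when the right derivative $\rho_X'(0)$ vanishes; see [10, Section 1.e]. We also use the one-sided variant

$$\beta_X(\tau):=\sup\{\|v+h\|-\langle v^*,v+h\rangle\mid\|v\|=1,\ v^*\in D(v),\ \|h\|\le\tau\}.$$

The expressions under this supremum for $h$ and $-h$ are nonnegative, and their sum is $\|v+h\|+\|v-h\|-2$. Consequently,

$$\rho_X\le\beta_X\le2\rho_X.\tag{4.4}$$

Writing $h=\tau h_1$ with $\|h_1\|\le1$ exhibits $\beta_X$ as a supremum of convex functions of $\tau$. It is thus a convex increasing homeomorphism of $[0,\infty)$.

**Theorem 4.2.** *For each $L\in[0,1)$,*

$$\left|\alpha_X(L)-\frac2{\beta_X^{-1}(1-L)}\right|\le1,\tag{4.5}$$

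*and hence*

$$\frac2{\rho_X^{-1}(1-L)}-1\le\alpha_X(L)\le\frac4{\rho_X^{-1}(1-L)}+1.\tag{4.6}$$

*Furthermore,*

$$\lim_{L\uparrow1}(1-L)\alpha_X(L)=4\rho_X'(0).\tag{4.7}$$

**Proof.** Put $\tau_L:=\beta_X^{-1}(1-L)$. Let $(x,y)$ be an $L$-pair, scaled so that $\|x\|=1$, and let $\tau:=\|x-y\|$. By (2.1), $(1-L)\|y\|\le\beta_X(\tau)$. If $\tau\le\tau_L$, convexity of $\beta_X$ gives $\|y\|\le\tau/\tau_L$. If $\tau>\tau_L$, then $\|x\|\le\tau/\tau_L$. In either case,

$$\|x\|+\|y\|\le2\min\{\|x\|,\|y\|\}+\tau\le(2/\tau_L+1)\tau.$$

By Theorem 3.1, $\alpha_X(L)\le2/\tau_L+1$.

For the lower estimate we may assume $\tau_L<1$, since $\alpha_X(L)\ge1$. Fix $\tau\in(\tau_L,1)$. There are a unit vector $v$, a functional $v^*\in D(v)$ and $h\in B(0,\tau)$ such that the convex function

$$b(t):=\|v+th\|-\langle v^*,v+th\rangle$$

satisfies $b(1)\ge1-L$. Let $t$ be the least number in $[1,\infty)$ with $\|v+th\|\le t$. It exists because $\tau<1$. Put $y:=v+th$. Since $b(0)=0$,

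$$b(t)\ge t(1-L)\ge(1-L)\|y\|,$$

so $(v,y)$ is an $L$-pair.

If $t=1$, then $\|y\|\ge1-\tau$. If $t>1$, then $\|y\|=t\le1+t\tau$. In both cases $1+\|y\|\ge t(2-\tau)$, while $\|v-y\|\le t\tau$. Thus $\alpha_X(L)\ge2/\tau-1$, and letting $\tau\downarrow\tau_L$ proves (4.5).

By (4.4) and convexity, $\tfrac12\rho_X^{-1}(1-L)\le\tau_L\le\rho_X^{-1}(1-L)$. This gives (4.6).

Finally, let $k:=\rho_X'(0)$. We show that

$$\beta_X(\tau)\ge2k\tau\quad\text{for all }\tau>0.\tag{4.8}$$

Take $0<\delta<\min\{\tau,1\}$. Since $\rho_X(\delta)\ge k\delta$, there are a unit vector $v$ and $h\in B(0,1)$ with

$$\|v+\delta h\|+\|v-\delta h\|-2\ge(2k-\delta)\delta.$$

Let $w:=(v-\delta h)/\|v-\delta h\|$ and $w^*\in D(w)$. Then $\|w-v\|\le2\delta$ and $\delta\langle w^*,h\rangle\le1-\|v-\delta h\|$. This and convexity of the norm give

$$\langle w^*,v+\tau h\rangle\le1-\frac\tau\delta(\|v-\delta h\|-1),\qquad\|v+\tau h\|\ge1+\frac\tau\delta(\|v+\delta h\|-1).$$

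Subtracting, we find $\beta_X(\tau+2\delta)\ge(2k-\delta)\tau$. Letting $\delta\downarrow0$ proves (4.8).

By (4.4) and (4.8), $(1-L)/\tau_L=\beta_X(\tau_L)/\tau_L\to2k$ as $L\uparrow1$. Now (4.7) follows from (4.5). □

**Corollary 4.1.** *The space $X$ is uniformly smooth if and only if $\alpha_X(L)=o((1-L)^{-1})$ as $L\uparrow1$. For $X=\ell_p$ or $L_p[0,1]$ with $1<p<\infty$, the exact order of growth of $\alpha_X(L)$ is $(1-L)^{-1/\min\{p,2\}}$.*

**Proof.** The first assertion follows from (4.7). The second follows from (4.6), because in these spaces $\rho_X(\tau)$ has exact order $\tau^{\min\{p,2\}}$ as $\tau\downarrow0$ [10, Section 1.e]. □

Recall that $X$ fails to be uniformly nonsquare if there are unit vectors $v_n,z_n$ with $\|v_n\pm z_n\|\to2$.

**Corollary 4.2.** *For each $L\in[0,1)$,*

$$\alpha_X(L)\le\frac{\mu(X)+L}{1-L}\le\frac{3+L}{1-L}.$$

*Moreover, $\alpha_X(L)=(3+L)/(1-L)$ if and only if $X$ is not uniformly nonsquare.*

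**Proof.** The inequalities follow from Theorem 3.1 and Lemma 2.1.

Suppose that unit vectors satisfy $\|v_n\pm z_n\|\to2$. Then $\|v_n\pm\tau z_n\|\to1+\tau$ for $\tau\in[0,1]$, so $\rho_X'(0)=1$. By (4.7), the nonincreasing function $(1-L)(\alpha_X(L)+1)$ tends to $4$. It is therefore at least $4$ everywhere, which gives the asserted equality for every $L$.

Conversely, equality for one $L$ forces $\mu(X)=3$. Choose $0$-pairs $(x_n,y_n)$ such that $z_n:=x_n-y_n$ is a unit vector and $\|x_n\|+\|y_n\|\to3$. By (2.2), $\|x_n\|\to1$, $\|y_n\|\to2$ and $\|x_n+z_n\|\ge2\|x_n\|$. Since $x_n-z_n=y_n$, we obtain $\|x_n\pm z_n\|\to2$. Normalizing $x_n$ completes the proof. □

## 5. The best constant at points out of set $S_0$

For $\bar x\in X\setminus S_0$, put

$$\Omega:=\{x\in X\mid d_S^J(x)\le d_S^J(\bar x)\},\qquad A_\varepsilon^*:=\{x^*\in X^*\mid1-\varepsilon\le\|x^*\|\le1+\varepsilon\}.$$

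The counterpart of (1.2) at such a point is

$$\hat\partial_\varepsilon d_S^J(\bar x)\subset\hat N_\varepsilon(\bar x;\Omega)\cap A_\varepsilon^*\subset\hat\partial_{\kappa\varepsilon}d_S^J(\bar x).\tag{5.1}$$

The first inclusion follows from Definition 2.1 and the inclusion $\hat\partial_\varepsilon d_S^J(\bar x)\subset A^*_\varepsilon$ of [12, Proposition 3.1]. For the second we need a local version of a familiar fact about enlargements of a set.

**Lemma 5.1.** *Let $\bar x\notin S_0$. Then $d_\Omega(z)\le d_S^J(z)-d_S^J(\bar x)$ for all $z$ near $\bar x$ with $d_S^J(z)\ge d_S^J(\bar x)$.*

**Proof.** Subtracting a constant from $J$, we may assume $d_S^J(\bar x)=0$. Then $(J+\delta_S)(\bar x)>0$. By lower semicontinuity, there is $\delta>0$ such that $J+\delta_S>2\delta$ on $B(\bar x,3\delta)$.

Let $z\in B(\bar x,\delta)$ satisfy $d_S^J(z)\geq0$, and take any $t$ with $d_S^J(z)<t<2\delta$. Such $t$ exist because $d_S^J(z)\le\delta$. Choose $w\in S$ with $\|z-w\|+J(w)<t$. Then $J(w)<2\delta$, so $w\notin B(\bar x,3\delta)$ and $\|z-w\|>t$. The point $z'$ of the segment from $z$ to $w$ with $\|z'-z\|=t$ satisfies

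$$d_S^J(z')\le\|z-w\|-t+J(w)<0.$$

Hence $d_\Omega(z)\le t$. Let $t\downarrow d_S^J(z)$. □

**Theorem 5.1.** *Let $0<\varepsilon<1/2$.*

(i) *For every $\bar x\notin S_0$, the inclusions (5.1) hold with*

$$\kappa=\mu_X\!\left(\frac{\varepsilon}{1-\varepsilon}\right)\le\mu(X)+\frac{4\varepsilon}{1-2\varepsilon}.$$

(ii) *If $0\le\kappa<\mu(X)$, then (5.1) fails for $J\equiv0$, some closed half-space $S$ and some $\bar x\notin S$.*

**Proof.** (i) The bound on $\kappa$ follows from Lemma 2.1. Normalize so that $\bar x=0$ and $d_S^J(0)=0$, and let $x^*\in\hat N_\varepsilon(0;\Omega)\cap A_\varepsilon^*$. Fix $\eta>0$ with $\varepsilon':=\varepsilon+2\eta<1/2$, and put $L':=\varepsilon'/(1-\varepsilon')<1$.

Corollary 3.1, applied to $\Omega$, and Lemma 5.1 show that

$$\langle x^*,z\rangle\le d_S^J(z)+(\mu(X)\varepsilon+\eta)\|z\|\tag{5.2}$$

for all small $z$ with $d_S^J(z)\ge0$.

It remains to consider $z$ with $d_S^J(z)<0$. By the Bishop–Phelps theorem, there is $y^*\in X^*$ with $\|y^*-x^*\|\le\eta$ that attains its norm at a unit vector $v$. Note that $\|y^*\|\ge1-\varepsilon'$. Set

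$$x:=-d_S^J(z)\,v,\qquad y:=z+x.$$

Since $d_S^J$ is nonexpansive, $y\in\Omega$ and $\|y\|\le2\|z\|$. Hence $\langle y^*,y\rangle\le\varepsilon'\|y\|$ when $z$ is small. As $y^*/\|y^*\|\in D(x)$, the pair $(x,y)$ is then an $L'$-pair. Therefore

$$\begin{aligned}\langle y^*,z\rangle&=\langle y^*,y\rangle-\|y^*\|\|x\|\\&\le-\|x\|+\varepsilon'(\|x\|+\|y\|)\\&\le d_S^J(z)+\varepsilon'\mu_X(L')\|z\|.\end{aligned}$$

It follows that

$$\langle x^*,z\rangle\le d_S^J(z)+(\varepsilon'\mu_X(L')+\eta)\|z\|.$$

By (5.2), this inequality holds for all small $z$, whatever the sign of $d_S^J(z)$. Letting $\eta\downarrow0$ and using the continuity of $\mu_X$, we get $x^*\in\hat\partial_{\kappa\varepsilon}d_S^J(0)$.

(ii) Choose nonzero $x,y$ and $v^*\in D(x)$ with

$$\langle v^*,y\rangle=0,\qquad\|x\|+\|y\|>\kappa\|x-y\|.$$

Let $S:=\{w\mid\langle v^*,w\rangle\le0\}$, $J\equiv0$ and $\bar x:=x$. Near $\bar x$, the function $d_S$ coincides with $v^*$. Thus

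$$\hat\partial_{\kappa\varepsilon}d_S(\bar x)=v^*+B^*_{\kappa\varepsilon}.$$

Take $u^*\in D(y)$. Since $\varepsilon<1-\varepsilon$, there is $\lambda>0$ for which $x^*:=\lambda v^*+\varepsilon u^*$ has norm $1-\varepsilon$. Here $\Omega=\{w\mid\langle v^*,w-\bar x\rangle\le0\}$, so $x^*\in\hat N_\varepsilon(\bar x;\Omega)\cap A_\varepsilon^*$. However,

$$\langle v^*-x^*,x-y\rangle=\|x\|-\langle x^*,x\rangle+\varepsilon\|y\|\ge\varepsilon(\|x\|+\|y\|)>\kappa\varepsilon\|x-y\|.$$

Hence $x^*\notin\hat\partial_{\kappa\varepsilon}d_S(\bar x)$. □
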